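# Mixing Adversarially Trained Binary Classifiers: Three Training Radii and an Optimal Factor of $1+1/\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing a pre-trained standard model with a pre-trained robust model can improve the balance between clean and adversarial accuracy. We determine the worst-case limit of this approach for two classes, $\ell_\infty$ attacks of radius $\epsilon$, and finitely many base models, each minimizing the population adversarial cross-entropy at its own training radius. The objective is a weighted sum of clean and robust error, and the benchmark is the best of all classifiers. Mixing stays within a constant factor of the benchmark on all distributions if and only if the training radii include $0$, $\epsilon/2$ and $\epsilon$, and the rule may inspect the models up to distance $\epsilon/2$ from the input. The best factor is then exactly $1+1/\sqrt3\approx1.577$. An explicit rule attains it in every norm, using one search over a ball per prediction. In the $\ell_\infty$ norm, models trained at further radii do not improve it. In particular, every rule that mixes only the standard model and the $\epsilon$-robust model can be arbitrarily far from optimal, even on two spherical Gaussians.

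## 1 Introduction

Adversarial training protects a classifier against small input perturbations (Madry et al., 2018), usually at some cost in clean accuracy. On some distributions this cost is unavoidable (Tsipras et al., 2019; Zhang et al., 2019). A user must then decide how to weigh the two kinds of error, and retraining for each decision is expensive.

Bai, Anderson and Sojoudi (2024) avoid retraining by taking a convex combination of the probabilities output by a standard model and a robust model. They certify that the mixture is robust wherever the robust model keeps a sufficient margin, and they observe a better trade-off in experiments. Later work enriches the mixing rule (Bai, Anderson, Kim and Sojoudi, 2024; Bai, Zhou, Patel and Sojoudi, 2024). The guarantees in these papers compare the mixture with its base models. They leave open how close mixing can come to the best trade-off that the data allow.

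This work answers that question for binary base models that minimize the population adversarial cross-entropy, under $\ell_\infty$ attacks of radius $\epsilon$. The usual pair of base models turns out to be insufficient, whatever the rule. We construct two Gaussian classes on which some classifier has nearly $100\%$ clean and $69\%$ robust accuracy, while every mixture of the usual pair with $99\%$ clean accuracy has less than $10\%$ robust accuracy. A third model, trained at radius $\epsilon/2$, repairs this. With it, an explicit rule comes within a factor $1+1/\sqrt3$ of the optimal weighted error on every distribution. We prove that no finite set of other training radii can replace any of the three, that the rule cannot inspect a smaller neighborhood of the input, and that the factor cannot be lowered.

The upper bound holds in every norm and tolerates imperfect training. It requires optimizing a base model over a ball at inference time, and we make no claim that this is efficient for neural networks. The lower bounds allow unlimited computation and full knowledge of the distribution. They do not cover base models trained with other objectives, or rules that read the raw input or hidden features.

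## 2 Background and related works

### 2.1 Notations

Fix a norm on $\mathbb R^d$. Let $B_r=\{\delta:\|\delta\|<r\}$ for $0<r\le\infty$, and let $B_0=\{0\}$. Open balls make all suprema below Borel measurable. We write $\Phi$ for the standard normal distribution function and set $\operatorname{sgn}0=1$.

The pair $(X,Y)$ takes values in $\mathbb R^d\times\{\pm1\}$, and $P_y(A)=\mathbb P[X\in A,\,Y=y]$. A classifier is a Borel map $f:\mathbb R^d\to\{\pm1\}$. Its error at attack radius $r$ is
$$R_r(f)=\mathbb P\big[f(X+\delta)\ne Y\text{ for some }\delta\in B_r\big].$$
For a fixed $\epsilon>0$ and a weight $\lambda>0$, the objective and the benchmark are
$$J_\lambda(f)=\lambda R_0(f)+R_\epsilon(f),\qquad J_\lambda^*=\inf_fJ_\lambda(f).$$

A base model is a Borel logit $h:\mathbb R^d\to[-\infty,\infty]$. At training radius $\tau$, its *worst-case odds* against class $y$ and its adversarial cross-entropy are
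$$o_y(x)=\sup_{\delta\in B_\tau}e^{-yh(x+\delta)},\qquad L_\tau(h)=\mathbb E\log\big(1+o_Y(X)\big).$$
The model is *$\Delta$-optimal at radius $\tau$* if $L_\tau(h)\le\inf_{h'}L_\tau(h')+\Delta$, and *optimal* if this holds with $\Delta=0$. Standard training is the case $\tau=0$.

### 2.2 Related Defenses and Lower Bounds

The closest works are the three papers on mixing cited above. Müller et al. (2021) also route inputs between an accurate and a robust network. Saligrama and Leclerc (2020) experiment with ensembles trained below the attack radius. Dobriban et al. (2020) analyze trade-offs for Gaussian classes.

Several ingredients of our proofs have precedents. The midpoint argument that links radii $\epsilon$ and $\epsilon/2$ is the one used by Tramèr (2022) to relate detection and classification. Yin et al. (2020) check a proposed label with a separate adversarially trained model. Minimizers of adversarial cross-entropy are characterized through optimal attacks by Bhagoji et al. (2021) and Frank and Niles-Weed (2022), in the spirit of Huber and Strassen (1973). Lemmas 4 and 7 are forms of those optimality conditions, which we prove directly. Random thresholds are a standard rounding device for vertex cover. To our knowledge, the characterization and the constant in Theorem 2 are new.

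### 2.3 Mixed Classifiers

To obtain lower bounds for all mixing rules, we restrict only the information that a rule uses.

**Definition 1.** Let $T\subseteq[0,\infty)$ and $0<w\le\infty$. A classifier $f$ is a *mixed classifier of $(h_\tau)_{\tau\in T}$ with view $w$* if $f(x)=f(x')$ whenever $h_\tau(x+\delta)=h_\tau(x'+\delta)$ for all $\tau\in T$ and $\delta\in B_w$.

Any function of the base logits and their derivatives at the input qualifies for every $w>0$. This covers the binary versions of the probability, logit and gradient-weighted mixtures of Bai, Anderson and Sojoudi (2024). With $w=\infty$, a rule may also smooth or attack the base models. It may be chosen after seeing the distribution and $\lambda$.

Let $C(T,w)$ be the supremum of
$$\inf\{J_\lambda(f):f\text{ is mixed with view }w\}\,/\,J_\lambda^*$$
over all dimensions, all distributions and weights with $J_\lambda^*>0$, and all families $(h_\tau)_{\tau\in T}$ in which each $h_\tau$ is optimal at radius $\tau$.

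**Theorem 2.** *For binary classification under the $\ell_\infty$ norm and every finite $T$,*
$$C(T,w)=\begin{cases}1+1/\sqrt3&\text{if }\{0,\epsilon/2,\epsilon\}\subseteq T\text{ and }w\ge\epsilon/2,\\ \infty&\text{otherwise.}\end{cases}$$

The upper bound is Theorem 5. The lower bounds are Theorems 6, 8 and 9.

## 3 Using a Half-Radius Model as the Mixing Gate

Two examples with opposite labels can compete for one input in three ways. If both are clean, they coincide. If both are attacked, they lie within $2\epsilon$ of each other. If only one is attacked, they lie within $\epsilon$. Training at radius $0$ addresses the first case, and training at radius $\epsilon$ addresses the second. The third case, which sets clean accuracy against robustness, occurs exactly when the two balls of radius $\epsilon/2$ intersect.

We therefore let $h_\epsilon$ propose a label, let $h_{\epsilon/2}$ accept or reject it, and fall back on $h_0$. Set $\kappa=1/\sqrt3$ and define two nondecreasing functions on $[0,\infty]$:
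$$\psi(a)=\begin{cases}\max\{0,\,1-\frac1{2a}\},&a\le1,\\[2pt] \min\{1,\,\frac a2\},&a\ge1,\end{cases}\qquad\quad\phi(b)=\min\{1,\kappa b\}.$$
Note that $\psi(a)+\psi(1/a)=1$.

Write $a_y$ for the worst-case odds of $h_\epsilon$ at radius $\epsilon$. Write $q_y$ for those of $h_{\epsilon/2}$ at radius $\epsilon/2$, and put $b_y=\lambda q_y$. Given $\beta\in(0,1)$, let $\beta_{+1}=\beta$ and $\beta_{-1}=1-\beta$. Class $y$ *claims* the input $x$ if
$$\psi\big(e^{-yh_\epsilon(x)}\big)<\beta_y\qquad\text{and}\qquad\phi\big(\lambda/q_{-y}(x)\big)<\beta_y.\tag1$$
The first condition holds for at most one class. The second asks that $h_{\epsilon/2}$ be confident enough in $y$ somewhere in $x+B_{\epsilon/2}$. Our mixed classifier, which has view $\epsilon/2$, is
$$f_\beta(x)=\begin{cases}y&\text{if class }y\text{ claims }x,\\ \operatorname{sgn}h_0(x)&\text{if neither class does.}\end{cases}\tag2$$

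### 3.1 Theoretical Approximation Factor

We begin with a certificate that requires nothing of the base models.

**Lemma 3.** *Let $\pi_y(x)=\max\{\psi(a_y(x)),\phi(b_y(x))\}$. If $\pi_y(x)<\beta_y$, then $f_\beta=y$ on $x+B_\epsilon$.*

**Proof.** Let $z\in x+B_\epsilon$. Then $e^{-yh_\epsilon(z)}\le a_y(x)$. The midpoint $m$ of $x$ and $z$ lies in both $x+B_{\epsilon/2}$ and $z+B_{\epsilon/2}$, so
$$1/q_{-y}(z)\le e^{-yh_{\epsilon/2}(m)}\le q_y(x).$$
Both conditions in (1) therefore hold at $z$. ∎

Call a pair of Borel sets $(A,A')$ a *$\tau$-cover* if $x+B_\tau$ and $x'+B_\tau$ are disjoint whenever $x\notin A$ and $x'\notin A'$.

**Lemma 4.** *Let $h$ be $\Delta$-optimal at radius $\tau\ge0$, with $\Delta\in[0,1]$, and let $(A,A')$ be a $\tau$-cover. Let $\theta:[0,\infty)\to[0,1]$ be Lipschitz, with $\theta(0)=0$ and $(1+o)|\theta'(o)|\le K$ almost everywhere. Then, for each $y$,*
$$\int_{A^c}\theta(o_y)\,dP_y\le\int_{A'}o_{-y}\,\theta(1/o_{-y})\,dP_{-y}+2(1+2K)\sqrt\Delta,$$
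*where the right integrand is read as $0$ when $o_{-y}=0$.*

Appendix B contains the proof. Informally, a well-trained model is unconfident on an example only if enough mass of the other class lies nearby. A competitor that protects the example must give up that mass. The lemma thus ties the confidence of a base model to the errors of every other classifier.

**Assumption 1.** The models $h_0$, $h_{\epsilon/2}$ and $h_\epsilon$ are $\Delta$-optimal at their respective radii, for some $\Delta\in[0,1]$.

**Theorem 5.** *Under Assumption 1, for every norm, binary distribution and $\lambda>0$, some $\beta\in(0,1)$ satisfies*
$$J_\lambda(f_\beta)\le\Big(1+\frac1{\sqrt3}\Big)J_\lambda^*+54(1+\lambda)\sqrt\Delta.$$

**Proof.** By Lemma 3, $J_\lambda(f_\beta)$ is at most
$$\bar J(\beta)=\lambda R_0(f_\beta)+\sum_yP_y(\pi_y\ge\beta_y).$$
We bound the mean of $\bar J(\beta)$ for uniform $\beta$. Fix a competitor $f$ and define
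$$E_y=\{x:f\ne y\text{ somewhere on }x+B_\epsilon\},\qquad F_y=\{x:f(x)\ne y\}.$$
Then $R_\epsilon(f)=\sum_yP_y(E_y)$ and $R_0(f)=\sum_yP_y(F_y)$. The pair $(E_y,E_{-y})$ is an $\epsilon$-cover. The pairs $(E_y,F_{-y})$ and $(F_y,E_{-y})$ are $\epsilon/2$-covers.

*Robust error.* We have
$$\mathbb E_\beta P_y(\pi_y\ge\beta_y)=\int\pi_y\,dP_y\le\int_{E_y}\pi_y\,dP_y+\int_{E_y^c}\psi(a_y)\,dP_y+\int_{E_y^c}\phi(b_y)\,dP_y.\tag3$$

*Clean error.* Let $e(x)\ge0$ be the conditional error of $\operatorname{sgn}h_0$ at $x$ minus the conditional Bayes error. By Pinsker's inequality, the conditional excess cross-entropy of $h_0$ is at least $e(x)^2/2$. Hence $\mathbb E\,e(X)\le\sqrt{2\Delta}$. On the unclaimed inputs, the error of $f_\beta$ therefore exceeds that of $f$ by at most $\sqrt{2\Delta}$.

On the claimed inputs, an error on class $y$ that $f$ avoids is a point of $F_y^c$ claimed by $-y$. By (1), class $-y$ claims $x$ with probability at most $1-\phi(\lambda/q_y(x))$. Thus
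$$\mathbb E_\beta R_0(f_\beta)\le R_0(f)+\sqrt{2\Delta}+\sum_y\int_{F_y^c}\big(1-\phi(\lambda/q_y)\big)\,dP_y.\tag4$$

*Comparison with the errors of $f$.* Apply Lemma 4 to $h_\epsilon$ with $\theta=\psi$. Apply it to $h_{\epsilon/2}$ with $\theta(o)=\phi(\lambda o)$ and with $\theta(o)=1-\phi(\lambda/o)$. The respective constants are $K=3$, $1+\kappa\lambda$ and $1+1/(\kappa\lambda)$. Omitting the $\sqrt\Delta$ terms for the moment, we obtain
$$\begin{aligned}
\int_{E_y^c}\psi(a_y)\,dP_y&\le\int_{E_{-y}}a_{-y}\big(1-\psi(a_{-y})\big)\,dP_{-y},\\
\int_{E_y^c}\phi(b_y)\,dP_y&\le\kappa\lambda\,P_{-y}(F_{-y}),\\
\lambda\int_{F_y^c}\big(1-\phi(\lambda/q_y)\big)\,dP_y&\le\int_{E_{-y}}b_{-y}\big(1-\phi(b_{-y})\big)\,dP_{-y}.
\end{aligned}$$
The second line uses $q\,\phi(\lambda/q)\le\kappa\lambda$. Over both labels, the omitted terms total $4\big(10+2/\kappa+(3+2\kappa)\lambda\big)\sqrt\Delta$. Together with $\lambda\sqrt{2\Delta}$, this is at most $54(1+\lambda)\sqrt\Delta$. Substituting into (3) and (4) gives
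$$\mathbb E_\beta\bar J(\beta)\le(1+\kappa)\lambda R_0(f)+\sum_y\int_{E_y}G(a_y,b_y)\,dP_y+54(1+\lambda)\sqrt\Delta,\tag5$$
where
$$G(a,b)=\max\{\psi(a),\phi(b)\}+a(1-\psi(a))+b(1-\phi(b)).$$

*A scalar bound.* Maximizing on each piece of $\psi$ and $\phi$ shows that, for $a,b\in[0,\infty)$,
$$\begin{aligned}
a(1-\psi(a))&\le\tfrac12,&\psi(a)+a(1-\psi(a))&\le\tfrac98,\\
b(1-\phi(b))&\le\tfrac1{4\kappa}=\tfrac{\sqrt3}4,\qquad&\phi(b)+b(1-\phi(b))&\le\tfrac{(1+\kappa)^2}{4\kappa}=\tfrac12+\kappa.
\end{aligned}$$
Hence $G\le\max\{\frac98+\frac{\sqrt3}4,\,1+\kappa\}=1+\kappa$.

The right side of (5) is therefore at most $(1+\kappa)J_\lambda(f)+54(1+\lambda)\sqrt\Delta$. The left side does not depend on $f$. Take the infimum over $f$, and choose $\beta$ with $\bar J(\beta)$ at most its mean. ∎

The proof bounds the objective even when every example not certified by Lemma 3 counts as a robust error. It also shows that a uniformly random $\beta$ meets the bound in expectation, so the rule needs no tuning data.

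## 4 Matching Lower Bounds

This section uses the $\ell_\infty$ norm.

### 4.1 The Influence of the Training Radii

We first show that the midpoint of any two attack radii must be a training radius. The example uses many weak features, as in Tsipras et al. (2019). Here they serve to hide a useful feature from all the base models at once.

**Theorem 6.** *Let $T$ be finite, let $0\le r\le s$, and suppose that $\rho=(r+s)/2\notin T$. For all $M,\gamma>0$, there are two equally likely spherical Gaussian classes, with linear optimal models $(h_\tau)_{\tau\in T}$, such that:*

1. *Some classifier has $R_r\le\gamma$ and $R_s\le\Phi(-M)+\gamma$.*
2. *Every mixed classifier $f$, with any view, satisfies $1-R_s(f)\le\Phi\big(\Phi^{-1}(R_r(f))+2M\big)$.*

*Consequently, $C(T,w)=\infty$ for every finite $T$ that omits $0$, $\epsilon/2$ or $\epsilon$.*

**Proof.** Let $\tau_1<\dots<\tau_k$ be the elements of $T$ below $\rho$, where possibly $k=0$, and put $\tau_{k+1}=\rho$. Choose $\eta_j\in(\tau_j,\tau_{j+1})$ for $1\le j\le k$, and choose $\eta>\rho$ with $T\cap[\rho,\eta]=\emptyset$. Take $\sigma$ so large that $\Phi(-M+s/\sigma)\le\Phi(-M)+\gamma/2$.

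Let $X=Y\mu+\sigma\xi$, where $Y$ is uniform and $\xi$ is an independent standard Gaussian vector. The mean $\mu$ consists of:

- one coordinate, indexed by $0$, equal to $\sigma M$;
- a *main block* of $n$ coordinates equal to $\eta$;
- for each $1\le j\le k$, a block of $N$ coordinates equal to $\eta_j$.

We choose $n$ first and then $N$.

*The competitor.* Let $\bar x$ be the average of the main block, and let $t=(s-r)/2$. Predict $\operatorname{sgn}\bar x$ if $|\bar x|>t$, and $\operatorname{sgn}x_0$ otherwise. Take $n$ so large that $Y\bar X>\rho$ with probability at least $1-\gamma/2$.

On this event, an attack of radius $r$ leaves $Y\bar x>t$, so it fails. An attack of radius $s$ leaves $Y\bar x>-t$, so it succeeds only if $YX_0\le s$. The latter event has probability $\Phi(-M+s/\sigma)$. This proves part 1.

*The base models.* Let $z_\tau=(\mu-\tau)_+$ coordinatewise, and let $h_\tau(x)=2\langle z_\tau,x\rangle/\sigma^2$. This model is optimal, as in Bhagoji et al. (2021, Lemma 3). Indeed, its worst-case loss equals its loss after class $y$ is shifted by $-y(\mu-z_\tau)$, and it is the Bayes logit of the shifted classes. Scaling that shift by any factor in $[0,1)$ gives an admissible attack on every model. The resulting Bayes loss is continuous in the factor, so no model does better.

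*A hidden direction.* The system
$$\sum_{j=1}^k\zeta_j(\eta_j-\tau_i)_+=n\eta(\eta-\tau_i),\qquad1\le i\le k,$$
is triangular with positive diagonal. It has a solution $\zeta$ that does not depend on $N$. Let $\nu$ equal $0$ in coordinate $0$, $\eta$ on the main block, and $-\zeta_j/N$ on block $j$.

By construction, $\langle\nu,z_{\tau_i}\rangle=0$ for $i\le k$. For the other $\tau\in T$, the vector $z_\tau$ vanishes outside coordinate $0$. Every base model, and hence every mixed classifier $f$, is therefore invariant under translation along $\nu$.

The vector $v=\mu-\sigma Me_0-\nu$ equals $\eta_j+\zeta_j/N$ on block $j$ and vanishes elsewhere. For large $N$ it lies in $B_\rho$, so $2v=v_1+v_2$ with $v_1\in B_r$ and $v_2\in B_s$. Shift class $y$ by $-yv_1$ and class $-y$ by $yv_2$. The shifted means differ by $2y(\sigma Me_0+\nu)$.

The set $\{f=-y\}$ is invariant along $\nu$, so we may drop $\nu$ from this difference. The Neyman–Pearson lemma then gives
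$$1-R_s(f\mid Y=-y)\le\Phi\big(\Phi^{-1}(R_r(f\mid Y=y))+2M\big),$$
where the errors are conditioned on the label. The map $u\mapsto\Phi(\Phi^{-1}(u)+2M)$ is concave, so averaging over $y$ proves part 2.

*Unbounded ratios.* If $\epsilon/2\notin T$, take $(r,s)=(0,\epsilon)$ and $\lambda=1/\Phi(-2M)$. By part 2, either $\lambda R_0(f)>1$ or $R_\epsilon(f)\ge1/2$. Meanwhile $J_\lambda^*\le\Phi(-M)+(1+\lambda)\gamma$, which can be made arbitrarily small.

If $r=s$, part 2 gives $R_r(f)\ge\Phi(-M)$. When $\epsilon\notin T$, take $r=s=\epsilon$ and $\lambda=1$, so that $J_\lambda^*\le2\gamma$. When $0\notin T$, take $r=s=0$ and $\lambda=1/\gamma$, so that $J_\lambda^*\le2$. In both cases the ratio is at least $\Phi(-M)/(2\gamma)$, which is unbounded as $\gamma\to0$. ∎

The figures in the introduction correspond to $T=\{0,\epsilon\}$, $(r,s)=(0,\epsilon)$ and $M=1/2$.

### 4.2 The Relationship between the View and the Attack Radius

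The remaining examples consist of finitely many labeled points. We leave their masses unnormalized, which changes neither the optimal models nor any ratio. By rescaling, we take $\epsilon=1$.

Two points *conflict* at radius $\tau$ if their labels differ and their $\tau$-balls intersect. A *grouping* is a partition of the points in which all oppositely labeled pairs within a group conflict. For a point $x$, let $\omega(x)$ be the mass of the opposite label in its group divided by the mass of its own label in that group.

**Lemma 7.** *Fix a grouping at radius $\tau$. Any model whose worst-case odds against the true label are at most $\omega(x)$ at every point $x$ is optimal. Such a model exists if $\omega(x)\omega(x')\ge1$ for all conflicting pairs.*

**Proof.** Consider a group with label masses $M_+,M_->0$ and an arbitrary model. Let $a$ be the smallest worst-case odds among the group's positive points. The ball of each negative point meets the ball of that positive point, so its odds are at least $1/a$. The group's loss is thus at least
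$$M_+\log(1+a)+M_-\log(1+1/a).$$
This expression is minimized at $a=M_-/M_+$, and odds bounded by $\omega$ attain the minimum. They also give zero loss on groups with a single label. This proves the first claim.

For the second, let $e^{h(z)}$ be the maximum of $1/\omega(x)$ over positive points $x$ with $z\in x+B_\tau$, or $0$ if there are none. The required bound holds at positive points by definition, and at negative points by the hypothesis. ∎

The product condition is automatic within a group, so only conflicts between groups need checking.

**Theorem 8.** *If $w<\epsilon/2$, then $C(T,w)=\infty$ for every $T\subseteq[0,\infty)$, already in dimension one.*

**Proof.** Choose $p\in(\frac12+w,1)$ and a small $m>0$, and set $\lambda=m^{-2}$. Put positive masses $m$ at $0$ and $1$ at $10$. Put negative masses $m^2$ at $p$ and $m$ at $9$.

For $\tau>1/2$, the groups $\{0,p\}$ and $\{9,10\}$ show that the constant model $\log(1/m)$ is optimal.

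For $\tau\le1/2$, group $0$ with $p$ if they conflict, leave all other points single, and take the model from Lemma 7. Then overwrite it on $10+p+B_w$ with a translated copy of its values on $p+B_w$. The overwritten interval lies to the right of $10.5$, so no training ball meets it and the model remains optimal.

Every mixed classifier with view $w$ now satisfies $f(p)=f(10+p)$. If this label is $+1$, the clean error at $p$ costs $\lambda m^2=1$. If it is $-1$, the point $10$ is not robust, which also costs $1$. In contrast, predicting $+1$ exactly on $\{0\}\cup(9,11)$ gives no clean error and robust error at most $3m$. Let $m\to0$. ∎

Thus outputs and gradients at the input cannot guarantee a constant factor, even with a model for every training radius. The example uses the freedom of an optimal model outside its training balls.

### 4.3 Optimality of the Factor

**Theorem 9.** *For every $T\subseteq[0,\infty)$ and every view $w$, $C(T,w)\ge1+1/\sqrt3$, already in dimension $17$.*

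**Proof.** We construct four data sets that share optimal models at every radius but call for different decisions. Let $b=(1+\sqrt3)/2$, so that $b(b-1)=1/2$. Take $0<m<1/4$ and $\lambda=b/m$.

*Sites.* For each $y\in\{\pm1\}$, take eight sites $\mathsf U_y,\mathsf V_y,\mathsf P_y,\mathsf D_y,\mathsf W_y,\mathsf Q_y,\mathsf E_y,\mathsf Z_y$. Assign the following distances:

- $0.9$ to the pairs $\mathsf{UP},\mathsf{PW},\mathsf{WQ}$ with a common index;
- $1.5$ to the pairs $\mathsf{UV},\mathsf{PD},\mathsf{WE},\mathsf{QE},\mathsf{UW},\mathsf{PQ}$ with a common index, and to $\mathsf V_{+1}\mathsf V_{-1}$;
- $2$ to all other pairs.

The triangle inequality could fail only along two edges of length $0.9$. The endpoints of each such path are at distance $1.5$, so this is a metric. Mapping each site to its vector of distances embeds the sites isometrically in $\ell_\infty^{16}$.

*Data.* Define four components by listing (site, label, mass):
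$$\begin{aligned}
\mathcal A_y:\ &(\mathsf U_y,y,1),\ (\mathsf V_y,-y,1),\ (\mathsf P_y,-y,m),\ (\mathsf D_y,y,\sqrt m),\ (\mathsf Z_y,-y,\sqrt m-m);\\
\mathcal B_y:\ &(\mathsf W_y,y,1-m),\ (\mathsf Q_y,y,m),\ (\mathsf Q_y,-y,m),\ (\mathsf E_y,-y,\sqrt m),\ (\mathsf Z_y,-y,1-m-\sqrt m).
\end{aligned}$$
Then multiply all masses in $\mathcal B_{\pm1}$ by $b-1$. Within each component, the two labels have equal mass.

*Common optimal models.* Overlay the four components in $\mathbb R^{16}$ and use the groupings below. The symbol $\mathsf Q$ stands for both points at that site, and unlisted points are single.

| Range of $2\tau$ | Groups, for each $y$ | Conflicts between groups, with $\omega\omega'$ |
|---|---|---|
| $[0,0.9]$ | $\{\mathsf Q\}$ | none |
| $(0.9,1.5]$ | $\{\mathsf U,\mathsf P\}$, $\{\mathsf W,\mathsf Q\}$ | $\mathsf{WP}$: $1$ |
| $(1.5,2]$ | $\{\mathsf U,\mathsf V\}$, $\{\mathsf D,\mathsf P\}$, $\{\mathsf W,\mathsf Q,\mathsf E\}$ | $\mathsf{UP}$: $1/\sqrt m$; $\mathsf{WP}$ and $\mathsf{QP}$: $1+\sqrt m$; $\mathsf V_{+1}\mathsf V_{-1}$: $1$ |
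| $(2,\infty)$ | $\mathcal A_y$, $\mathcal B_y$ | all products equal $1$ |

For each $\tau$, Lemma 7 provides a model $h_\tau$ whose odds are bounded by $\omega$.

Now place the four components at heights $0,3,6,9$ in a seventeenth coordinate. This is our distribution. Extend each $h_\tau$ to be constant in the new coordinate. Every group lies in one component, so the groupings remain valid, and the odds are unchanged. The extended models are therefore optimal, and every mixed classifier ignores the new coordinate.

*Cost of a mixed classifier.* Such a classifier $f$ pays the following separate contributions to $J_\lambda$.

- For each $y$, it misclassifies one of the two points at $\mathsf Q_y$, at cost $\lambda m(b-1)=1/2$.
- For each $y$, if $f(\mathsf P_y)=y$, it pays $\lambda m=b$ in clean error. Otherwise, both $\mathsf U_y$ and $\mathsf W_y$ can be attacked by moving to $\mathsf P_y$, at cost $1+(b-1)(1-m)\ge b-m$.
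- The points at $\mathsf V_{+1}$ and $\mathsf V_{-1}$ have opposite labels, and their unit balls intersect in the overlay. One of them is not robust, at cost $1$.

Hence $J_\lambda(f)\ge2+2b-2m=3+\sqrt3-2m$.

*Cost of a competitor.* A general classifier can treat the four heights separately. Within distance $1$ of the height of $\mathcal A_y$, predict $y$ only at $\mathsf U_y$ and $\mathsf D_y$. There is no clean error, and $\mathsf V_y$ and $\mathsf Z_y$ are robust. The cost is at most $1+\sqrt m+m$.

Within distance $1$ of the height of $\mathcal B_y$, predict $y$ exactly on $\mathsf W_y+B_1$. The only clean error is at $\mathsf Q_y$, and $\mathsf W_y$ and $\mathsf Z_y$ are robust. The cost is at most $\frac12+2m+\sqrt m$.

Thus $J_\lambda^*\le3+10\sqrt m$. Letting $m\to0$ gives the ratio $(3+\sqrt3)/3$. ∎

## 5 Conclusions

For binary classification under $\ell_\infty$ attacks, we have determined the worst-case power of mixing finitely many optimal cross-entropy models. The standard model and the $\epsilon$-robust model can together miss the information needed for a good trade-off. A model trained at radius $\epsilon/2$, inspected over a ball of that radius, restores a constant factor, and the best constant is $1+1/\sqrt3$. Appendix A gives upper bounds for more classes and more attack radii. The optimal constants in those settings, and the behavior of rule (2) with an approximate search, remain open.

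## Appendix A Additional Classes and Attack Radii

Both extensions use one consequence of Lemma 4. If $h$ is optimal at radius $\tau$ and $(A,A')$ is a $\tau$-cover, then for every $\lambda>0$,
$$P_+(o_+\ge1/\lambda)+\lambda P_-(o_->\lambda)\le P_+(A)+\lambda P_-(A').\tag6$$
To see this, approximate the indicators of $[1/\lambda,\infty)$ and $(\lambda,\infty)$ pointwise by piecewise linear ramps that vanish on a common neighborhood of $0$. Lemma 4 with $\Delta=0$ and dominated convergence give
$$\begin{aligned}
P_+\big(A^c\cap\{o_+\ge1/\lambda\}\big)&\le\lambda P_-\big(A'\cap\{o_-\le\lambda\}\big),\\
\lambda P_-\big((A')^c\cap\{o_->\lambda\}\big)&\le P_+\big(A\cap\{o_+<1/\lambda\}\big).
\end{aligned}$$
Sum these inequalities, and add $P_+(A\cap\{o_+\ge1/\lambda\})+\lambda P_-(A'\cap\{o_->\lambda\})$ to both sides. This gives (6).

**Proposition 10.** *Consider any norm and any finite number of classes. Let $g$ and $\hat f$ be arbitrary classifiers. For each class $y$, let $h^{(y)}$ be optimal at radius $\epsilon/2$ for separating $y$ from the other classes. At input $x$, let $f_{\rm mix}$ output $y=\hat f(x)$ if $\sup_{\delta\in B_{\epsilon/2}}h^{(y)}(x+\delta)>\log\lambda$, and output $g(x)$ otherwise. Then*
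$$J_\lambda(f_{\rm mix})\le J_\lambda^*+\lambda R_0(g)+R_\epsilon(\hat f).$$
*If $g$ minimizes $R_0$ and $\hat f$ minimizes $R_\epsilon$, the right side is at most $2J_\lambda^*$.*

**Proof.** Let $o_\pm^{(y)}$ be the worst-case odds of $h^{(y)}$. By the midpoint argument of Lemma 3, a robust error at $(x,y)$ requires either a robust error of $\hat f$ or $o_+^{(y)}(x)\ge1/\lambda$. A clean error requires either an error of $g$ or $o_-^{(y')}(x)>\lambda$ for some $y'\ne y$.

For a competitor $f$, apply (6) to each $h^{(y)}$ with $A'=f^{-1}(y)$ and $A=\{x:x+B_\epsilon\not\subseteq A'\}$. The right sides sum to $J_\lambda(f)$. Take the infimum over $f$. ∎

The next result concerns several points of the robust accuracy curve at once. Its upper bound combines pairwise tests in the manner of Goldenshluger et al. (2015).

**Proposition 11.** *Consider two classes, the $\ell_\infty$ norm, attack radii $r_1,\dots,r_k\ge0$, and optimal models at a finite set $T$ of training radii. Mixed classifiers with unlimited view approximate $\inf_f\sum_i\lambda_iR_{r_i}(f)$ within a bounded factor, over all distributions and positive weights, if and only if $(r_i+r_j)/2\in T$ for all $i,j$. In that case the factor is at most $k$.*

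**Proof.** If a midpoint is missing, apply Theorem 6 to the corresponding pair of radii, as in the last step of its proof, and let the other weights tend to zero.

Suppose that all midpoints are present. For each pair $(i,j)$, use the odds of $h_\rho$ at $\rho=(r_i+r_j)/2$ to define
$$S_{ij}^+=\{o_+<\lambda_i/\lambda_j\},\qquad S_{ij}^-=\{o_-\le\lambda_j/\lambda_i\}.$$
The $\rho$-balls about a point of $S_{ij}^+$ and a point of $S_{ij}^-$ are disjoint. Since $B_\rho+B_\rho=B_{r_i}+B_{r_j}$, the sets $S_{ij}^++B_{r_i}$ and $S_{ij}^-+B_{r_j}$ are also disjoint.

Predict $+1$ exactly on $\bigcup_i\bigcap_j(S_{ij}^++B_{r_i})$. This is a mixed classifier. Positive examples in $\bigcap_jS_{ij}^+$ are robust at radius $r_i$, and negative examples in $\bigcap_iS_{ij}^-$ are robust at radius $r_j$. Its objective is therefore at most
$$\sum_{i,j}\Big[\lambda_iP_+\big((S_{ij}^+)^c\big)+\lambda_jP_-\big((S_{ij}^-)^c\big)\Big].$$
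For a competitor $f$, let $E_{y,i}$ be the set of $x$ for which $f\ne y$ somewhere on $x+B_{r_i}$. Then $(E_{+,i},E_{-,j})$ is a $\rho$-cover. By (6), each summand is at most $\lambda_iP_+(E_{+,i})+\lambda_jP_-(E_{-,j})$. These bounds sum to $k\sum_i\lambda_iR_{r_i}(f)$. ∎

## Appendix B Proof of Lemma 4

By symmetry, take $y=+1$. We may assume $\Delta>0$, since the case $\Delta=0$ follows by taking a limit. Because $L_\tau(h)\le\log2+\Delta$, the odds against the true label are finite almost surely.

Let $\Lambda=1+2K$ and $\chi(u)=(1+e^u)\,\theta(e^{-u})$. Writing $o=e^{-u}$, we have
$$\chi(u)=\theta(o)+\frac{\theta(o)}o,\qquad\chi'(u)=\frac{\theta(o)}o-(1+o)\theta'(o).$$
Since $\theta(o)\le Ko$, it follows that $0\le\chi\le\Lambda$ and $|\chi'|\le\Lambda$ almost everywhere.

Set $t=\sqrt\Delta/\Lambda\le1/\Lambda$. The map $\Gamma(u)=u+t\chi(u)$, extended by $\Gamma(\pm\infty)=\pm\infty$, is nondecreasing. Define $\tilde h=\Gamma\circ h$ on $A^c+B_\tau$ and $\tilde h=h$ elsewhere, so that $h\le\tilde h\le\Gamma\circ h$ everywhere.

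We compare the worst-case losses of $\tilde h$ and $h$ example by example. We use the fact that the second derivative of $u\mapsto\log(1+e^{\pm u})$ is at most $1/4$.

- **Positive $x\notin A$.** Let $u$ be the infimum of $h$ on $x+B_\tau$. The infimum of $\tilde h$ is at least $\Gamma(u)$. The change in loss is at most
$$-\frac{t\chi(u)}{1+e^u}+\frac{t^2\Lambda^2}8=-t\,\theta(o_+(x))+\frac\Delta8.$$
- **Positive $x\in A$.** The loss does not increase, because $\tilde h\ge h$.
- **Negative $x\notin A'$.** Its ball misses $A^c+B_\tau$, so the loss is unchanged.
- **Negative $x\in A'$.** Let $u$ be the supremum of $h$ on $x+B_\tau$. The supremum of $\tilde h$ is at most $\Gamma(u)$. The change in loss is at most
$$\frac{t\,e^u\chi(u)}{1+e^u}+\frac{t^2\Lambda^2}8=t\,o_-(x)\,\theta(1/o_-(x))+\frac\Delta8.$$

Examples with odds $0$ keep zero loss and satisfy the same final bounds. Integrating, and using $\Delta$-optimality, gives
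$$-\Delta\le L_\tau(\tilde h)-L_\tau(h)\le t\Big(\int_{A'}o_-\,\theta(1/o_-)\,dP_--\int_{A^c}\theta(o_+)\,dP_+\Big)+\frac\Delta8.$$
Dividing by $t$ proves the claim, with additive term $\frac98\Lambda\sqrt\Delta\le2(1+2K)\sqrt\Delta$. ∎
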